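\documentclass[oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of stability for the regularized Newton method]{A Short Proof of the Stability of the Regularized Newton Method with two Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Abbas's theorem on the Lipschitz dependence of the regularized continuous Newton method with two potentials on its Levenberg--Marquardt coefficient and on its Cauchy data. The proof uses one elementary lemma twice and integrates one scalar differential inequality. It needs no energy estimate, gives smaller constants, and applies to any Lipschitz perturbation of a monotone operator. The same inequality yields existence and uniqueness for coefficients of bounded variation, without differential measures.
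\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space. We work with two operators on $H$:

\smallskip

$\bullet$ $A:H\rightrightarrows H$ is maximal monotone;

$\bullet$ $B:H\to H$ is Lipschitz continuous on every bounded set.

\smallskip

\noindent The model case, which we call the \emph{case of two potentials}, is $A=\partial\varphi$, $B=\nabla\psi$, where $\varphi:H\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\psi:H\to\R$ is convex and differentiable. The zeros of $A+B$ are then the minimizers of $\varphi+\psi$. Given a positive function $\lambda$ and $v_0\in Ax_0$, the regularized Newton system is
\begin{subequations}\label{sys}
\begin{align}
& v(t)\in Ax(t), \label{sys-a}\\
& \lambda(t)\dot x(t)+\dot v(t)+v(t)+Bx(t)=0, \label{sys-b}\\
& x(0)=x_0,\quad v(0)=v_0. \label{sys-c}
\end{align}
\end{subequations}
A \emph{strong solution} on $[0,T]$ is a pair of absolutely continuous functions $x,v:[0,T]\to H$ which satisfies \eqref{sys-a} for all $t$, \eqref{sys-b} for almost all $t$, and \eqref{sys-c}. Such functions are differentiable almost everywhere and are the integrals of their derivatives \cite[Appendice]{Br}.

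We recall the earlier work. The system with $B=0$ is due to Attouch and Svaiter \cite{AS}. Attouch, Redont and Svaiter \cite{ARS} proved its stability with respect to $\lambda$, and treated coefficients of bounded variation. The structured system \eqref{sys} was introduced by Abbas, Attouch and Svaiter \cite{AAS}. In the case of two potentials, with $\varphi+\psi$ bounded from below, Abbas \cite[Theorem 3.1]{Ab} proved an explicit Lipschitz estimate for the dependence of $(x,v)$ on $(\lambda,x_0,v_0)$. This is the main theorem of \cite{Ab}, and it is restated as Corollary \ref{cor:abbas} below. Existence and uniqueness for $\lambda$ of bounded variation are obtained in \cite[Theorem 4.3]{Ab}.

The stability proof in \cite{Ab} has two stages. The first bounds, in turn, $\dot x$ in $L^2$, $x$ in $L^\infty$, $v$ in $L^\infty$ and $\dot x$ in $L^\infty$. It takes three propositions, and relies on the chain rule for nonsmooth convex functions and on the lower bound for $\varphi+\psi$. The second stage, which follows \cite{ARS}, compares two solutions $(x,v)$ and $(y,w)$ by applying Gronwall's lemma to $\gamma(x-y)+(v-w)$, where $\gamma$ is the mean of the two coefficients.

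We keep this weighted difference, and show that the energy estimates can be dispensed with. The velocity $\dot x$ is controlled by the \emph{residual} $v+Bx$, and the residual obeys the same elementary lemma as the weighted difference. Its growth rate is therefore one that the theorem already allows for, and both quantities fit into a single Lyapunov function. We also leave the weight $\gamma$ free. This costs nothing, and makes uniqueness for coefficients of bounded variation a consequence of the stability estimate.

Section \ref{sec:apriori} contains the lemma and its application to the residual. Section \ref{sec:stab} proves the stability theorem. These two sections use only the monotonicity of $A$ and the Lipschitz continuity of $B$. Section \ref{sec:BV} recovers the results of \cite{Ab} on coefficients of bounded variation.

\section{A priori estimates}\label{sec:apriori}

Fix $T>0$ and $c_0>0$. By a \emph{coefficient} we mean an integrable function from $[0,T]$ to $[c_0,+\infty[$. We denote by $L$ a Lipschitz constant of $B$ on a set containing the trajectories under consideration. There is such a constant, since continuous trajectories are bounded on $[0,T]$. All $L^p$ norms are taken on $[0,T]$.

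\begin{lemma}\label{lem:basic}
Let $z:[0,T]\to H$ be absolutely continuous. Suppose that, almost everywhere,
\[
z=ap+q,\qquad \dot z=-q+f,
\]
where $a(t)\ge c_0$, $\ p(t),q(t),f(t)\in H$ and $\inner{p(t)}{q(t)}\ge0$. Then, almost everywhere,
\[
c_0^2\|p\|^2+\|q\|^2\le\|z\|^2
\qquad\text{and}\qquad
\frac{d}{dt}\|z\|\le\|f\|.
\]
\end{lemma}

\begin{proof}
The first inequality follows by expanding $\|ap+q\|^2$. Both $z$ and $\|z\|$ are absolutely continuous, and almost everywhere
\[
\|z\|\,\frac{d}{dt}\|z\|=\inner{z}{\dot z}=-a\inner{p}{q}-\|q\|^2+\inner{z}{f}\le\|z\|\,\|f\|.
\]
This gives the second inequality where $z\neq0$. At a zero of $z$ in $]0,T[$ the function $\|z\|$ has a minimum, so its derivative vanishes if it exists.
\end{proof}

\begin{proposition}\label{pr:res}
Let $(x,v)$ be a strong solution of \eqref{sys} for a coefficient $\lambda$, and let $r=v+Bx$. Then $r$ is absolutely continuous and, almost everywhere,
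\begin{equation}\label{res}
c_0^2\|\dot x\|^2+\|\dot v\|^2\le\|r\|^2
\qquad\text{and}\qquad
\frac{d}{dt}\|r\|\le\frac{L}{c_0}\|r\|.
\end{equation}
\end{proposition}

\begin{proof}
The monotonicity of $A$, applied to difference quotients, gives $\inner{\dot x}{\dot v}\ge0$. The Lipschitz property of $B$ shows that $Bx$ is absolutely continuous, with $\|\frac{d}{dt}Bx\|\le L\|\dot x\|$. By \eqref{sys-b}, the function $z=-r$ satisfies
\[
z=\lambda\dot x+\dot v,\qquad \dot z=-\dot v-\frac{d}{dt}Bx.
\]
Lemma \ref{lem:basic}, with $(a,p,q)=(\lambda,\dot x,\dot v)$, gives the first inequality, and also $\frac{d}{dt}\|r\|\le L\|\dot x\|\le\frac{L}{c_0}\|r\|$.
\end{proof}

\begin{remark}
For $B=0$ these estimates go back to \cite{AS}. The derivative of $\|v+\nabla\psi(x)\|^2$ has also been used to study the behavior of \eqref{sys} as $t\to+\infty$; see for instance Bo\c{t} and Csetnek \cite[proof of Lemma 6]{BC}.
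\end{remark}

\section{Stability results}\label{sec:stab}

We write $\TV(\gamma)$ for the total variation of a function $\gamma$ on $[0,T]$. If $\gamma$ is absolutely continuous, then $\TV(\gamma)=\|\dot\gamma\|_{L^1}$.

\begin{theorem}\label{th:stab}
Let $(x,v)$ and $(y,w)$ be strong solutions of \eqref{sys} on $[0,T]$, with respective coefficients $\lambda$, $\eta$ and Cauchy data $(x_0,v_0)$, $(y_0,w_0)$. Set $r_0=v_0+Bx_0$, $s_0=w_0+By_0$ and
\[
\theta=\sqrt{c_0^2\|x-y\|^2+\|v-w\|^2}.
\]
Then, for every absolutely continuous $\gamma:[0,T]\to[c_0,+\infty[$,
\begin{multline}\label{stab}
\|\theta\|_{L^\infty}\le
\left[\gamma(0)\|x_0-y_0\|+\|v_0-w_0\|
+\frac{\|r_0\|}{c_0}\|\lambda-\gamma\|_{L^1}
+\frac{\|s_0\|}{c_0}\|\eta-\gamma\|_{L^1}\right]\\
\times\exp\left(\frac{\TV(\gamma)+LT}{c_0}\right).
\end{multline}
\end{theorem}

\begin{proof}
Let $r=v+Bx$, $s=w+By$, $u=\gamma(x-y)+(v-w)$ and $k=(|\dot\gamma|+L)/c_0$. The two equations \eqref{sys-b} give
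\[
\dot u=-(v-w)+\Big[\dot\gamma(x-y)-(Bx-By)+(\gamma-\lambda)\dot x-(\gamma-\eta)\dot y\Big].
\]
Apply Lemma \ref{lem:basic} to $u$, with $(a,p,q)=(\gamma,x-y,v-w)$. It shows that $\theta\le\|u\|$, and that $\frac{d}{dt}\|u\|$ is at most the norm of the bracket. Now $c_0\|x-y\|\le\|u\|$, while $c_0\|\dot x\|\le\|r\|$ and $c_0\|\dot y\|\le\|s\|$ by \eqref{res}. Hence
\begin{equation}\label{du}
\frac{d}{dt}\|u\|\le k\|u\|+\frac{\|r\|}{c_0}|\lambda-\gamma|+\frac{\|s\|}{c_0}|\eta-\gamma|\qquad\text{a.e.}
\end{equation}
Consider the absolutely continuous function
\[
E(t)=\|u(t)\|+\frac{\|r(t)\|}{c_0}\int_t^T|\lambda-\gamma|\,d\tau+\frac{\|s(t)\|}{c_0}\int_t^T|\eta-\gamma|\,d\tau.
\]
When we differentiate $E$, the derivatives of the two integrals cancel the last two terms of \eqref{du}. Moreover $\frac{d}{dt}\|r\|\le k\|r\|$ and $\frac{d}{dt}\|s\|\le k\|s\|$ by \eqref{res}. Thus $\dot E\le kE$ almost everywhere, and
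\[
\theta(t)\le\|u(t)\|\le E(t)\le E(0)\exp\left(\int_0^Tk\,d\tau\right).
\]
Since $\|u(0)\|\le\gamma(0)\|x_0-y_0\|+\|v_0-w_0\|$, this proves \eqref{stab}.
\end{proof}

The main theorem of \cite{Ab} is a special case.

\begin{corollary}[{\cite[Theorem 3.1]{Ab}}]\label{cor:abbas}
In Theorem \ref{th:stab}, consider the case of two potentials, with $\varphi+\psi$ bounded from below, and let $\lambda$ and $\eta$ be absolutely continuous. Write $L_\psi=L$ and $\Delta=\varphi+\psi-\inf_H(\varphi+\psi)$. Then
\begin{multline}\label{abbas}
\|\theta\|_{L^\infty}\le
\left[\frac{\lambda(0)+\eta(0)}{2}\|x_0-y_0\|+\|v_0-w_0\|+\frac C2\|\lambda-\eta\|_{L^1}\right]\\
\times\exp\left(\frac{\|\dot\lambda+\dot\eta\|_{L^1}}{2c_0}+T\Big(1+\frac{L_\psi}{c_0}\Big)\right),
\end{multline}
where
\begin{multline*}
C=\frac{\|v_0\|+\|w_0\|}{c_0}
+\frac{1+\sqrt{2T}}{c_0}\big(\|\nabla\psi(x_0)\|+\|\nabla\psi(y_0)\|\big)\\
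+\frac{(\sqrt2\,T+\sqrt T)L_\psi}{c_0^{3/2}}\big(\Delta(x_0)^{1/2}+\Delta(y_0)^{1/2}\big).
\end{multline*}
In particular, for equal Cauchy data the bracket reduces to $\frac C2\|\lambda-\eta\|_{L^1}$.
\end{corollary}

\begin{proof}
Take $\gamma=(\lambda+\eta)/2$ in \eqref{stab}. With $C_0=(\|r_0\|+\|s_0\|)/c_0$, we obtain
\begin{multline}\label{better}
\|\theta\|_{L^\infty}\le
\left[\frac{\lambda(0)+\eta(0)}{2}\|x_0-y_0\|+\|v_0-w_0\|+\frac{C_0}2\|\lambda-\eta\|_{L^1}\right]\\
\times\exp\left(\frac{\|\dot\lambda+\dot\eta\|_{L^1}}{2c_0}+\frac{L_\psi T}{c_0}\right).
\end{multline}
The triangle inequality gives $C_0\le C$, and \eqref{abbas} follows.
\end{proof}

\begin{remark}
By \eqref{res}, $c_0\|\dot x(\tau)\|\le\|r_0\|e^{L\tau/c_0}$. Taking the supremum of this bound before applying Gronwall's lemma would double the term $LT/c_0$ in the exponent, and would not give \eqref{abbas}. However, the amplification due to $B$ of an error made at time $\tau$ is at most $e^{L(T-\tau)/c_0}$, and the product of the two exponentials is $e^{LT/c_0}$ for every $\tau$. The function $E$ records this balance, which is why no energy estimate is needed. The device of adding the tail of an integrable error to a Lyapunov function is familiar from quasi-Fej\'er arguments; here the tail is weighted by the residual.
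\end{remark}

\begin{remark}
Estimate \eqref{better} does not contain the factor $e^T$ of \eqref{abbas}, and $C_0$ involves neither $T$ nor $\inf_H(\varphi+\psi)$. It would fail if $C_0$ were multiplied by a fixed factor smaller than $1$. Indeed, take $H=\R$, $\varphi=|\cdot|$, $\psi=0$, $x_0=y_0>T/c_0$, $\lambda=c_0$ and $\eta=c_0+\varepsilon$. The solutions are $v=w=1$, $x(t)=x_0-t/\lambda$, $y(t)=x_0-t/\eta$. The two sides of \eqref{better} are $\varepsilon T/(c_0+\varepsilon)$ and $\varepsilon T/c_0$, and their ratio tends to $1$ as $\varepsilon\downarrow0$.
\end{remark}

\section{Bounded variation regularization coefficient}\label{sec:BV}

Theorem \ref{th:stab} requires no regularity of $\lambda$ or $\eta$. To allow jumps in the weight as well, it suffices to approximate the weight while keeping the two solutions fixed.

\begin{lemma}\label{lem:BV}
Estimate \eqref{stab} holds for every $\gamma:[0,T]\to[c_0,+\infty[$ of bounded variation.
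\end{lemma}

\begin{proof}
Let $\gamma_n$ be the piecewise affine interpolant of $\gamma$ at the points $iT/n$, $0\le i\le n$. Then $\gamma_n\ge c_0$, $\gamma_n(0)=\gamma(0)$ and $\TV(\gamma_n)\le\TV(\gamma)$. On each interval $[iT/n,(i+1)T/n]$, the difference $|\gamma_n-\gamma|$ is at most the variation of $\gamma$ on that interval. Hence $\|\gamma_n-\gamma\|_{L^1}\le\frac Tn\TV(\gamma)$. Apply \eqref{stab} to $\gamma_n$ and let $n\to\infty$.
\end{proof}

The next theorem contains \cite[Theorem 4.3]{Ab}. The assumptions made there that $v_0\ne0$ and that $\varphi+\psi$ is bounded from below are not needed. For existence we approximate the coefficient, as in \cite{ARS,Ab}, but by step functions, so that only autonomous differential equations have to be solved. We use two classical properties of a maximal monotone operator $A$ (see \cite{Mi} and \cite[Chapitre II]{Br}): its graph is closed, and for $c>0$ the map $(cI+A)^{-1}$ is single-valued, everywhere defined and $1/c$-Lipschitz continuous.

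\begin{theorem}\label{th:BV}
Let $\lambda:[0,T]\to[c_0,+\infty[$ have bounded variation, and let $v_0\in Ax_0$. Suppose that $B$ is Lipschitz continuous on $H$, or that we are in the case of two potentials. Then \eqref{sys} has exactly one strong solution on $[0,T]$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Take $\gamma=\eta=\lambda$ in Lemma \ref{lem:BV}. For equal Cauchy data, the right side of \eqref{stab} is zero.

\medskip

\emph{Existence when $B$ is Lipschitz continuous on $H$.} Consider first a constant coefficient $c$, and let $J=(cI+A)^{-1}$. By the Cauchy--Lipschitz theorem, the problem
\[
\dot z+(z-cJz)+BJz=0,\qquad z(0)=cx_0+v_0,
\]
has a global solution. Then $(x,v)=(Jz,\,z-cJz)$ solves \eqref{sys}. Restarting from the current value of $(x,v)$ at each jump, we obtain a strong solution for every coefficient which is a step function.

Choose step functions $\lambda_n\ge c_0$ converging to $\lambda$ in $L^1$, and let $(x_n,v_n)$ be the corresponding solutions starting from $(x_0,v_0)$. Lemma \ref{lem:BV}, with coefficients $\lambda_n,\lambda_m$ and weight $\gamma=\lambda$, shows that $(x_n,v_n)$ is a Cauchy sequence for the uniform norm. Its limit $(x,v)$ satisfies \eqref{sys-c}, and also \eqref{sys-a} because the graph of $A$ is closed.

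By \eqref{res}, $c_0\|\dot x_n\|$ and $\|\dot v_n\|$ are at most $\|r_0\|e^{LT/c_0}$, where $r_0=v_0+Bx_0$. So $x$ and $v$ are Lipschitz continuous. The derivatives $\dot x_n,\dot v_n$ converge weakly in $L^2(0,T;H)$ to $\dot x,\dot v$, since they are bounded and their integrals over every interval converge to those of $\dot x,\dot v$. In the identity
\[
\lambda\dot x_n+\dot v_n+v_n+Bx_n=(\lambda-\lambda_n)\dot x_n,
\]
the right side tends to $0$ in $L^1$. As $\lambda$ is bounded, the left side converges weakly in $L^2$, hence in $L^1$, to $\lambda\dot x+\dot v+v+Bx$. This proves \eqref{sys-b}.

\medskip

\emph{Existence in the case of two potentials.} It remains to localize. Fix $R>T\|r_0\|/c_0$, and let $P$ be the projection onto the closed ball of center $x_0$ and radius $R$. The previous step gives a solution $(x,v)$ with $B$ replaced by the Lipschitz map $\nabla\psi\circ P$. It suffices to show that $x$ never reaches the boundary of the ball.

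Suppose that it first does so at time $t$, and put $F=\varphi+\psi$. On $[0,t]$ the pair $(x,v)$ solves the original system, and $r=v+\nabla\psi(x)\in\partial F(x)$. Thus, for $\sigma,\tau\in[0,t]$,
\[
\inner{r(\tau)}{x(\sigma)-x(\tau)}\le F(x(\sigma))-F(x(\tau))\le\inner{r(\sigma)}{x(\sigma)-x(\tau)}.
\]
Since $r$ is continuous and $x$ is Lipschitz continuous, $F\circ x$ is Lipschitz continuous on $[0,t]$, and almost everywhere
\[
\frac{d}{d\tau}F(x)=\inner{r}{\dot x}=-\lambda\|\dot x\|^2-\inner{\dot v}{\dot x}\le-c_0\|\dot x\|^2.
\]
The Cauchy--Schwarz inequality and $r_0\in\partial F(x_0)$ now give
\[
c_0R^2\le Tc_0\int_0^t\|\dot x\|^2\,d\tau\le T\big(F(x_0)-F(x(t))\big)\le T\|r_0\|R,
\]
which contradicts the choice of $R$.
\end{proof}

We also recover the global statement \cite[Corollary 4.4]{Ab}.

\begin{corollary}
Let $A$, $B$, $x_0$, $v_0$ be as in Theorem \ref{th:BV}. Suppose that $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ has bounded variation and a positive infimum on each interval $[0,T]$. Then there is exactly one pair $(x,v):[0,+\infty[\,\to H\times H$ which is a strong solution of \eqref{sys} on each of these intervals.
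\end{corollary}

\begin{proof}
By uniqueness, the solutions given by Theorem \ref{th:BV} for different values of $T$ agree on their common domain.
\end{proof}

\section{Perspective}

The proof suggests two questions, which we do not address here.
\begin{enumerate}
\item By \eqref{stab}, uniqueness holds for every coefficient $\lambda$ such that
\[
\inf_\gamma\ \|\lambda-\gamma\|_{L^1}\,e^{\TV(\gamma)/c_0}=0,
\]
where $\gamma\ge c_0$ ranges over absolutely continuous functions. How far can this condition be weakened?
\item Does the function $E$ have a discrete counterpart for the forward-backward algorithms associated with \eqref{sys} in \cite{AAS}?
\end{enumerate}

\end{document}
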